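\documentclass{amsart}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\nn}{\mathbf{n}}

\begin{document}

\title[A short proof of exponential tracking]{A Short Proof of Exponential Tracking for a Distributed Feedback Control of the Two-Dimensional Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Strazzullo, Ballarin, Iliescu, and Canuto that their distributed feedback control steers a two-dimensional Navier-Stokes flow exponentially fast toward a target, at every Reynolds number. As in their work, the target is divergence-free and shares the Dirichlet data of the flow, and in the continuous setting there is no backflow through the open boundary. The proof rests on one observation: the control applies to the target the same linear operator that the momentum equation applies to the flow. In the finite element setting, for targets in the finite element space, the argument gives a better contraction factor. As a second application, we bound the tracking error under evolve-filter-relax regularization. This recovers the known estimate, read with the discrete Laplacian, with an explicit constant that in general must depend on the number of time steps.
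\end{abstract}

\maketitle

\section{Introduction}

Driving a fluid toward a prescribed velocity field is a basic task of flow control. When the control may act on the whole domain, explicit feedback laws offer a cheap alternative to solving an optimality system; see, for example, \cite{GM,Hinze,HY}. For a flow $u$ with viscosity $\nu$, a target $U$, and a gain $\gamma$, Gunzburger and Manservisi \cite{GM} studied the law
\[
f_A=F-\gamma(u-U),\qquad F=U_t-\nu\Delta U+(U\cdot\nabla)U .
\]
To treat small viscosities and small gains, Strazzullo, Ballarin, Iliescu, and Canuto \cite{SBIC} introduced
\[
f_B=F+((u-U)\cdot\nabla)U-\gamma(u-U).
\]
Their main result is that, for a divergence-free target with the same Dirichlet data as the flow, the error $w=u-U$ decays exponentially for all $\nu>0$ and $\gamma\ge0$. They prove it for the continuous problem in the absence of backflow \cite[Theorem 2]{SBIC} and for its finite element (FE) discretization \cite[Theorem 4]{SBIC}. Their proofs, the only ones we know of, treat $u$ as a perturbation of $U$. They expand the nonlinearity about the target and then dispose of the three trilinear terms that appear.

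In this paper, we prove both theorems without expanding anything. We regard the flow $u$ as a given coefficient in the \emph{linear} operator $\mathcal L_u=\partial_t-\nu\Delta+u\cdot\nabla$. The momentum equation is $\mathcal L_uu+\nabla p=f_B$, and the control is $f_B=\mathcal L_uU-\gamma w$. Hence
\begin{equation}\label{eq:idea}
(\mathcal L_u+\gamma)\,w+\nabla p=0 .
\end{equation}
Tracking is therefore just the energy decay of an unforced linear equation. This viewpoint has two advantages. (a) The target disappears before any estimate is made, and the continuous proof reduces to one application of the divergence theorem and one of the Poincar\'e inequality. (b) Since \eqref{eq:idea} uses only linearity, it carries over to the FE scheme. There, the Cauchy-Schwarz inequality gives a sharper contraction than the one in \cite{SBIC}, and the triangle inequality extends it to the evolve-filter-relax (EFR) regularization.

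The control law and the tracking theorems are due to \cite{SBIC}, and our tools are classical. Letting the full velocity transport the difference of two fields is customary in uniqueness proofs \cite[Chapter III]{Temam} and in data assimilation (see, e.g., \cite[(2.11)]{Gantumur}), where a term such as $(w\cdot\nabla)U$ remains to be estimated. Evaluating an energy-neutral operator at the actual state and applying it to the reference trajectory is the idea behind the robot controller of Slotine and Li \cite{SL}. Our contribution is to recognize this structure in $f_B$ and to use it to shorten the analysis.

The paper proceeds as follows. In Section~\ref{sec:setting}, we recall the equations, their discretization, and the EFR strategy. In Section~\ref{sec:main}, we prove the main theorem, first in the continuous and then in the discrete case. In Section~\ref{sec:efr}, we treat the EFR regularization, and in Section~\ref{sec:conclusions} we conclude. Appendices~\ref{app:conv} and~\ref{app:const} comment on the statements and are not needed for the proofs.

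\section{The Navier-Stokes Equations and the EFR Strategy}\label{sec:setting}

In this section, we fix the setting, which is that of \cite{SBIC}.

\subsection{Navier-Stokes equations}
Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain with outer normal $\nn$. Its boundary is split into a Dirichlet part $\Gamma_D$ of positive length and a possibly empty free-flow part $\Gamma_N$. We write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2$, and set
\[
a(y,v)=(\nabla y,\nabla v),\qquad b(v,q)=(q,\nabla\cdot v),\qquad c(z;y,v)=((z\cdot\nabla)y,v),
\]
\[
X=\{v\in H^1(\Omega)^2: v=0\text{ on }\Gamma_D\},\qquad V=\{v\in X:\nabla\cdot v=0\}.
\]
Let $C_0>0$ be a constant for which the Poincar\'e inequality holds:
\begin{equation}\label{eq:poincare}
C_0\norm{v}^2\le a(v,v)\qquad\forall v\in X .
\end{equation}
Throughout, $\nu>0$, $\gamma\ge0$, and $\lambda=\gamma+C_0\nu$.

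The velocity $u\in L^2(0,T;H^1(\Omega)^2)$ is divergence-free and equals $u_D$ on $\Gamma_D$. Together with the pressure $p\in L^2(0,T;L^2(\Omega))$, it satisfies, for a.e.\ $t\in(0,T)$,
\begin{equation}\label{eq:nse}
\langle u_t,v\rangle+\nu a(u,v)+c(u;u,v)-b(v,p)=\langle f,v\rangle\qquad\forall v\in X .
\end{equation}
A target is \emph{admissible} if $U\in C([0,T];H^2(\Omega)^2)$, $U_t\in C([0,T];H^1(\Omega)^2)$, $\nabla\cdot U=0$, and $U=u_D$ on $\Gamma_D$. Thus $w=u-U$ takes values in $V$. As in \cite{SBIC}, solutions are understood to obey the chain rule: $\norm{w}^2$ is absolutely continuous on $[0,T]$, with derivative $2\langle w_t,w\rangle$. For the control studied here, every solution of bounded kinetic energy does so (Appendix~\ref{app:conv}).

\subsection{Finite element discretization}
Let $W_h\subset H^1(\Omega)^2$ and $Q_h\subset L^2(\Omega)$ be FE spaces, for instance the Taylor-Hood pair, and set
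\[
X_h=W_h\cap X,\qquad V_h=\{v\in X_h: b(v,q)=0\ \ \forall q\in Q_h\}.
\]
Let $\Delta t=T/N_T$ and $\widetilde c(z;y,v)=\frac12\,[c(z;y,v)-c(z;v,y)]$. For $n=0,\dots,N_T-1$, the implicit Euler step seeks $(u^{n+1},p^{n+1})\in W_h\times Q_h$, with $u^{n+1}=u_D^{n+1}$ on $\Gamma_D$, such that
\begin{equation}\label{eq:fe}
\begin{cases}
\dfrac{(u^{n+1}-u^n,v)}{\Delta t}+\nu a(u^{n+1},v)+\widetilde c(u^{n+1};u^{n+1},v)-b(v,p^{n+1})=\langle f^{n+1},v\rangle,\\[2mm]
b(u^{n+1},q)=0,
\end{cases}
\end{equation}
for all $(v,q)\in X_h\times Q_h$. A discrete target is \emph{admissible} if $U^n\in W_h$, $U^n=u_D^n$ on $\Gamma_D$, and $b(U^n,q)=0$ for all $q\in Q_h$. Thus, as in \cite{SBIC}, the error $w^n=u^n-U^n$ lies in $V_h$ for $n\ge1$.

\subsection{The EFR strategy}
Given a filter radius $\delta>0$ and a relaxation parameter $0<\chi<1$, the EFR strategy \cite{ELN,FM} computes $u^{n+1}$ from $u^n$ in three steps.
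\begin{itemize}
\item[(I)] \emph{Evolve.} Solve \eqref{eq:fe}, and call the resulting velocity $\widetilde u^{n+1}$.
\item[(II)] \emph{Filter.} Find $\overline u^{n+1}\in\widetilde u^{n+1}+X_h$ such that
\[
\delta^2a(\overline u^{n+1},v)+(\overline u^{n+1}-\widetilde u^{n+1},v)=0\qquad\forall v\in X_h .
\]
\item[(III)] \emph{Relax.} Set $u^{n+1}=(1-\chi)\widetilde u^{n+1}+\chi\overline u^{n+1}$.
\end{itemize}
The discrete Laplacian $\Delta_hy\in X_h$ of $y\in W_h$ is defined by $(\Delta_hy,v)=-a(y,v)$ for all $v\in X_h$.

\section{A Short Proof of Tracking for All Reynolds Numbers}\label{sec:main}

In this section, we prove the main result of \cite{SBIC}. Section~\ref{sec:cont} covers the continuous case and Section~\ref{sec:disc} the discrete case.

\subsection{Continuous formulation}\label{sec:cont}
In the weak form used in \cite{SBIC}, the control is
\[
\langle f_B,v\rangle=\underbrace{(U_t,v)+\nu a(U,v)+c(U;U,v)}_{\langle F,v\rangle}+\,c(w;U,v)-\gamma(w,v).
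\]

\begin{theorem}[{\cite[Theorem 2]{SBIC}}]\label{thm:cont}
Let $\nu>0$ and $\gamma\ge0$, and let $U$ be an admissible target. If $(u,p)$ solves \eqref{eq:nse} with $f=f_B$, and $u\cdot\nn\ge0$ on $\Gamma_N$, then, for a.e.\ $t\in(0,T)$,
\begin{itemize}
\item[(i)] $\dfrac{d}{dt}\norm{u-U}^2\le0$,
\item[(ii)] $\norm{u(t)-U(t)}^2\le\norm{u(0)-U(0)}^2\,e^{-2(\gamma+C_0\nu)t}$.
\end{itemize}
\end{theorem}

\begin{proof}
With the solution $u$ held fixed, the form
\[
L(y,v)=\langle y_t,v\rangle+\nu a(y,v)+c(u;y,v)+\gamma(y,v)
\]
is linear in $y$. Since $U+w=u$, equation \eqref{eq:nse} says that $L(u,v)=L(U,v)$ for all $v\in V$. Hence $L(w,w)=0$. Since $\nabla\cdot u=0$ and $w=0$ on $\Gamma_D$, the divergence theorem, applied to $|w|^2u\in W^{1,1}(\Omega)^2$, gives
\[
2c(u;w,w)=\int_\Omega\nabla\cdot(|w|^2u)\,dx=\int_{\Gamma_N}|w|^2\,u\cdot\nn\,ds\ge0 .
\]
By \eqref{eq:poincare}, therefore,
\[
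0=2L(w,w)\ge\frac{d}{dt}\norm{w}^2+2\lambda\norm{w}^2 .
\]
This gives (i) and shows that $e^{2\lambda t}\norm{w(t)}^2$ is nonincreasing, which gives (ii).
\end{proof}

\begin{remark}[Comparison with the original proof]
The proof in \cite{SBIC} adds and subtracts three terms involving $U$ and splits the convective difference into $c(w;w,w)+c(U;w,w)+c(w;U,w)$. It integrates the first two pieces by parts separately. Neither boundary integral has a known sign, so the two are recombined, and the third piece is then canceled against the control. In the proof above, none of these pieces arises. The only trilinear term to be examined is $c(u;w,w)$, whose sign is what the no-backflow hypothesis provides.
\end{remark}

\subsection{Discrete formulation}\label{sec:disc}
The discrete control of \cite{SBIC} is
\begin{align*}
\langle f_B^{n+1},v\rangle={}&\frac{(U^{n+1}-U^n,v)}{\Delta t}+\nu a(U^{n+1},v)+\widetilde c(U^{n+1};U^{n+1},v)\\
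&+\widetilde c(w^{n+1};U^{n+1},v)-\gamma(w^{n+1},v).
\end{align*}

\begin{theorem}\label{thm:disc}
Let $\nu>0$, $\gamma\ge0$, and $\Delta t>0$, and let $(U^n)$ be an admissible discrete target. Set
\[
\rho=\frac{1}{1+\Delta t(\gamma+C_0\nu)}<1 .
\]
Every solution of \eqref{eq:fe} with $f^{n+1}=f_B^{n+1}$ satisfies, for $n=0,\dots,N_T-1$,
\begin{itemize}
\item[(i)] $\norm{u^{n+1}-U^{n+1}}\le\rho\,\norm{u^n-U^n}$,
\item[(ii)] $\norm{u^{n+1}-U^{n+1}}^2\le\rho^{2(n+1)}\norm{u^0-U^0}^2$.
\end{itemize}
\end{theorem}

\begin{remark}
In \cite[Theorem 4]{SBIC}, (i) is stated with $1$ in place of $\rho$, and (ii) with $(1+2\lambda\Delta t)^{-1}$ in place of $\rho^2$. Since $(1+\lambda\Delta t)^2>1+2\lambda\Delta t$, Theorem~\ref{thm:disc} implies that result and strictly improves its rate.
\end{remark}

\begin{proof}
With $u^{n+1}$ held fixed, the form
\[
L^{n}(y,v)=\frac{(y^{n+1}-y^n,v)}{\Delta t}+\nu a(y^{n+1},v)+\widetilde c(u^{n+1};y^{n+1},v)+\gamma(y^{n+1},v)
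\]
is linear in $y=(y^n,y^{n+1})$. As before, \eqref{eq:fe} says that $L^n(u,v)=L^n(U,v)$ for all $v\in V_h$, so $L^n(w,w^{n+1})=0$. The term with $\widetilde c$ vanishes by skew-symmetry, and \eqref{eq:poincare} leaves
\[
(1+\lambda\Delta t)\norm{w^{n+1}}^2\le(w^n,w^{n+1})\le\norm{w^n}\,\norm{w^{n+1}} .
\]
This gives (i), and (ii) follows by iteration.
\end{proof}

\begin{remark}\label{rem:any}
The proof of (i) uses nothing about $u^n$ except that it lies in $L^2$. It therefore applies to step (I) of the EFR strategy, although the relaxed velocity need not be discretely divergence-free.
\end{remark}

\section{EFR Stabilization for the Feedback Control}\label{sec:efr}

In this section, we deduce the EFR estimate from Theorem~\ref{thm:disc}. Step (I) is performed with the control $f_B^{n+1}$ evaluated at $\widetilde u^{n+1}$. We write
\[
w^n=u^n-U^n,\qquad\widetilde w^n=\widetilde u^n-U^n,\qquad d_n=\norm{\overline u^n-\widetilde u^n}.
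\]

\begin{theorem}\label{thm:efr}
Let $\nu$, $\gamma$, $\Delta t$, $(U^n)$, and $\rho$ be as in Theorem~\ref{thm:disc}, and let $\delta>0$ and $0<\chi<1$. For $n=0,\dots,N_T-1$, the controlled EFR iterates satisfy the following.
\begin{itemize}
\item[(i)] We have $d_{n+1}\le\delta^2\norm{\Delta_h\widetilde u^{n+1}}$ and
\[
\norm{w^{n+1}}\le\rho^{n+1}\norm{w^0}+\chi\sum_{k=1}^{n+1}\rho^{\,n+1-k}d_k .
\]
\item[(ii)] For $0<\varepsilon<1$ and $\theta=[(1-\varepsilon)(1+2\lambda\Delta t)]^{-1}$,
\[
\norm{w^{n+1}}^2\le\theta^{n+1}\norm{w^0}^2+\frac{K\chi^2}{\varepsilon}\Big(\theta\sum_{k=1}^{n}d_k^2+d_{n+1}^2\Big),
\]
where $K=1$ if $\theta\le1$, and $K=N_T$ if $\theta>1$.
\end{itemize}
\end{theorem}

\begin{proof}
Testing step (II) with $e=\overline u^{n+1}-\widetilde u^{n+1}\in X_h$ gives
\[
\norm{e}^2+\delta^2a(e,e)=\delta^2(\Delta_h\widetilde u^{n+1},e),
\]
and the bound on $d_{n+1}=\norm{e}$ follows. Step (III) reads $w^{n+1}=\widetilde w^{n+1}+\chi e$, and $\norm{\widetilde w^{n+1}}\le\rho\norm{w^n}$ by Remark~\ref{rem:any}. Hence
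\begin{equation}\label{eq:step}
\norm{w^{n+1}}\le\rho\norm{w^n}+\chi d_{n+1},
\end{equation}
and iteration proves (i).

For (ii), we square, using $(x+y)^2\le x^2/(1-\varepsilon)+y^2/\varepsilon$ and $\rho^2\le(1-\varepsilon)\theta$. If $\theta\le1$, squaring \eqref{eq:step} gives $\norm{w^{n+1}}^2\le\theta\norm{w^n}^2+\chi^2d_{n+1}^2/\varepsilon$. We iterate this and use $\theta^j\le\theta$ for $j\ge1$. If $\theta>1$, we square the bound in (i) instead. By the Cauchy-Schwarz inequality, the square of its sum is at most $N_T\sum_{k=1}^{n+1}d_k^2$, and (ii) follows.
\end{proof}

\begin{remark}[Comparison with the original EFR estimate]\label{rem:efr}
The estimate of \cite[Theorem 5]{SBIC} is (ii) with $\sqrt K\,d_k$ replaced by
\begin{equation}\label{eq:cbar}
C\big(\delta h^2+h^3+\delta^2\norm{\Delta\widetilde u^k}\big),
\end{equation}
where $h$ is the mesh size and $C$ is an unspecified constant. This expression comes from the filter estimate in \cite[Lemma 2.12]{LMNR}, of which our bound on $d_k$ is an elementary discrete analogue. FE velocities are generally not in $H^2$, so we read $\Delta$ in \eqref{eq:cbar} as $\Delta_h$. Theorem~\ref{thm:efr} then gives the estimate for every $0<\varepsilon<1$, with $C=\sqrt K$ and without the terms in $h$.

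The recursion in \cite{SBIC} produces the weights $\theta^{n+1-k}$, which are all bounded by the stated weight $\theta$ only when $\theta\le1$ (or $n\le1$). Appendix~\ref{app:const} shows that the factor $\sqrt{N_T}$ cannot be avoided in general.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

In this paper, we showed that, under the feedback control of \cite{SBIC}, the flow and the target give the same value to a single linear operator, up to a pressure gradient. For admissible targets, this yields exponential tracking in a few lines, both for the continuous problem without backflow (Theorem~\ref{thm:cont}) and, with an improved rate, for the FE scheme (Theorem~\ref{thm:disc}). The EFR estimate (Theorem~\ref{thm:efr}) follows from the triangle inequality.

The discrete proof needs only a skew-symmetric convective form and an error that is a test function orthogonal to the pressure term. It therefore also covers Galerkin reduced order models with these two properties. Targets outside the reduced space, and controls acting on only part of the domain, would require further analysis.

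\begin{thebibliography}{99}

\bibitem{CV}
V.~V. Chepyzhov and M.~I. Vishik.
\newblock {\em Attractors for Equations of Mathematical Physics}.
\newblock American Mathematical Society, 2002.

\bibitem{ELN}
V.~J. Ervin, W.~J. Layton, and M.~Neda.
\newblock Numerical analysis of filter-based stabilization for evolution equations.
\newblock {\em SIAM J. Numer. Anal.}, 50(5):2307--2335, 2012.

\bibitem{FM}
P.~F. Fischer and J.~Mullen.
\newblock Filter-based stabilization of spectral element methods.
\newblock {\em C. R. Acad. Sci. Paris S\'er. I Math.}, 332(3):265--270, 2001.

\bibitem{Gantumur}
T.~Gantumur.
\newblock Projectional continuous data assimilation on the torus: Resonant and kernel-free regimes.
\newblock arXiv:2607.16827, 2026.

\bibitem{GM}
M.~D. Gunzburger and S.~Manservisi.
\newblock Analysis and approximation for linear feedback control for tracking the velocity in Navier-Stokes flows.
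\newblock {\em Comput. Methods Appl. Mech. Engrg.}, 189(3):803--823, 2000.

\bibitem{Hinze}
M.~Hinze.
\newblock Instantaneous closed loop control of the Navier-Stokes system.
\newblock {\em SIAM J. Control Optim.}, 44(2):564--583, 2005.

\bibitem{HY}
L.~S. Hou and Y.~Yan.
\newblock Dynamics for controlled Navier-Stokes systems with distributed controls.
\newblock {\em SIAM J. Control Optim.}, 35(2):654--677, 1997.

\bibitem{LMNR}
W.~Layton, C.~C. Manica, M.~Neda, and L.~G. Rebholz.
\newblock Numerical analysis and computational testing of a high accuracy Leray-deconvolution model of turbulence.
\newblock {\em Numer. Methods Partial Differential Equations}, 24(2):555--582, 2008.

\bibitem{SL}
J.-J.~E. Slotine and W.~Li.
\newblock On the adaptive control of robot manipulators.
\newblock {\em Int. J. Robotics Res.}, 6(3):49--59, 1987.

\bibitem{SBIC}
M.~Strazzullo, F.~Ballarin, T.~Iliescu, and C.~Canuto.
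\newblock New feedback control and adaptive evolve-filter-relax regularization for the Navier-Stokes equations in the convection-dominated regime.
\newblock arXiv:2307.00675, 2023.

\bibitem{Temam}
R.~Temam.
\newblock {\em Navier-Stokes Equations: Theory and Numerical Analysis}.
\newblock American Mathematical Society, 2001.

\end{thebibliography}

\appendix

\section{Conventions}\label{app:conv}

We have made explicit three conventions on which the proof of \cite[Theorem 2]{SBIC} also relies.
\begin{itemize}
\item[$\circ$] \emph{The Poincar\'e constant.} In \cite{SBIC}, the inequality is recalled on $H^1_0(\Omega)$ but applied to $w\in X$. Accordingly, $C_0$ is a constant valid on $X$.

\item[$\circ$] \emph{The force $F$.} The functional $\langle F,v\rangle$ of Section~\ref{sec:cont} is the one used in that proof. It differs from the integral of the pointwise expression for $F$ against $v$ by $\nu\int_{\Gamma_N}\partial_{\nn}U\cdot v\,ds$. Without this term, Theorem~\ref{thm:cont}(ii) with $u(0)=U(0)$ would force $u=U$, and hence $\nu\partial_{\nn}U=p\nn$ on $\Gamma_N$. No such condition is imposed on the target.

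\item[$\circ$] \emph{The chain rule.} By \cite[Theorem II.1.8]{CV}, it holds whenever
\[
w\in L^2(0,T;X)\cap L^4(0,T;L^4),\qquad w_t\in L^2(0,T;X')+L^{4/3}(0,T;L^{4/3}).
\]
Suppose that a solution of \eqref{eq:nse} with $f=f_B$ lies in $L^\infty(0,T;L^2)$. Ladyzhenskaya's inequality $\norm{u}_{L^4}^2\le C_\Omega\norm{u}\,\norm{u}_{H^1}$ gives $u,w\in L^4(0,T;L^4)$. The convective terms then lie in $L^{4/3}(0,T;L^{4/3})$, and the other contributions to $w_t$ lie in $L^2(0,T;X')$. Thus the chain rule is automatic for such solutions.
\end{itemize}

\section{The Constant in the EFR Estimate}\label{app:const}

We show that, if the estimate of Remark~\ref{rem:efr} holds for $\varepsilon=1/2$ with a constant $C$ independent of $\Delta t$ and $\chi$, then $C$ is at least of order $\sqrt{N_T}$.

Fix $\nu$, $\gamma$, $\delta$, $N=N_T$, and a mesh with $V_h\ne\{0\}$. Take $u_D=0$, a steady target $0\ne U\in V_h$, and $u^0=U$, and let $\chi=\Delta t\to0$. Step (I) is solvable by Brouwer's theorem and the coercivity used in the proof of Theorem~\ref{thm:disc}. Let $\overline U$ be the result of applying the filter (II) to $U$. Then
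\[
\kappa=(U-\overline U,U)=\norm{U-\overline U}^2+\delta^2a(\overline U,\overline U)>0 .
\]
All norms on $X_h$ are equivalent, so $d_{n+1}=O(1+\norm{w^n})$. By \eqref{eq:step} and induction, $w^n$ and $\widetilde w^n$ are $O(\chi)$ for $n\le N$. Testing the error equation of step (I) with $U$, and using the linearity of the filter in step (III), we obtain
\[
(\widetilde w^{n+1}-w^n,U)=O(\chi^2),\qquad(w^{n+1}-\widetilde w^{n+1},U)=-\kappa\chi+O(\chi^2).
\]
Summing over $n$ gives $\norm{w^N}\ge N\kappa\chi/\norm{U}-O(\chi^2)$. On the other hand, $\theta<2$ for $\varepsilon=1/2$, so the estimate yields
\[
\norm{w^N}^2\le4N\chi^2C^2(M+o(1))^2,\qquad M=\delta h^2+h^3+\delta^2\norm{\Delta_hU}.
\]
Letting $\chi\to0$, we conclude that $C\ge\kappa\sqrt N/(2M\norm{U})$, where $\kappa$, $M$, and $U$ do not depend on $N$.

\end{document}
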